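# The price of optimizing past a relaxed constraint in multi-criterion multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained multi-criterion bandit of Kagrecha, Nair and Jagannathan, with $K$ arms and horizon $T$. When no arm is feasible, their algorithm relaxes one constraint by the least possible amount and ignores every attribute ranked below it, including the objective. Its regret is $\tilde O(\sqrt{KT})$ with high probability. We determine the cost of optimizing $r$ further attributes. For $r\ge1$ and at least $r+1$ constraints, the smallest regret that can be guaranteed with probability $1-\delta$ is, up to logarithmic factors,
$$\min\Big\{(K/\delta)^{1/3}T^{2/3},\ \ (KT)^{2/3},\ \ K^{\alpha}T^{1-\alpha}\Big\},\qquad \alpha=\frac1{4-2^{1-r}}.$$
The exponent $1/2$ of the original problem is thus the first term of the sequence $1/2,\ 2/3,\ 5/7,\ 11/15,\dots$, which tends to $3/4$. From $r=2$ on, confidence has a price that is polynomial in $1/\delta$, although the arms are finitely many, unrelated and Gaussian. The reason is a trade-off between the mean of the regret and its tail, which we prove for all policies.

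**Keywords:** constrained bandits, infeasible instances, lexicographic bandits, high-probability lower bounds

## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner samples repeatedly from $K$ unknown distributions, called arms, and is charged for each pull of an inferior one. When arms are judged on several attributes, one way to define the best arm is to optimize one attribute under constraints on the others. The user sets the constraints before seeing any data, so there may be no arm that meets them all.

Kagrecha et al. (2020) provide for this case by ranking the constraints. Their algorithm Multi-Con-LCB keeps as many of the top-ranked constraints as can be met together, and minimizes the violation of the next one. All attributes of lower rank are dropped. This can be wasteful. Suppose that every treatment in a trial exceeds a cost limit, and that several share the lowest cost because they use the same drug. These all count as optimal, however much they differ in side effects or efficacy.

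It is natural to ask for more: relax the offending constraint as little as possible, and then go on optimizing. We ask how much of the original guarantee survives if the learner must do so for $r$ further attributes. We call $r$ the *depth*. Depth zero is the problem of Kagrecha et al.

Our main result is a lower bound. At depth two or more, a policy with near-optimal expected regret must have a heavy regret tail. For every $J$ in a polynomially long range, there is an instance on which the regret is about $J$ times the optimal expected regret with probability of order $1/J$. Consequently, the best high-probability guarantee is polynomially worse than the best guarantee in expectation. In the classical MAB, and at depths zero and one, the two differ by at most a logarithmic factor.

We match the lower bound with two algorithms. This determines the minimax regret quantile, up to logarithmic factors, jointly in the number of arms, the horizon, the confidence level and the depth.

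After a survey of related work, Section 2 sets up the problem. Section 3 gives the algorithms and their guarantees, Section 4 the lower bound, and Section 5 the resulting minimax rates. The proofs are in the appendices.

**Related literature:** For feasible instances with one constraint, Chen et al. (2022) prove a gap-free bound of order $\sqrt{KT\log T}$.

At full depth our problem contains the lexicographic bandit of Hüyük and Tekin (2021), with their priority-based regret. This is the closest earlier work. They prove an $\Omega(T^{2/3})$ lower bound and a high-probability $\tilde O(T^{2/3})$ upper bound. The upper bound in their preprint is of order $KT^{2/3}$, and Xue et al. (2024) quote the result as $\tilde O((KT)^{2/3})$. The jump from $\sqrt T$ to $T^{2/3}$ for fixed $K$ is therefore known. Our contribution is the polynomial price of confidence, the hierarchy of exponents, and the necessity of $(KT)^{2/3}$. Sinha et al. (2021) obtain the rate $K^{1/3}T^{2/3}$ in expectation for a constraint stated relative to the best arm, and a single block of our construction resembles their hard instance. Square-root regret returns if a bound on the trade-off between attributes is known (Xue et al., 2025). We assume no such bound.

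Regret tails in the classical MAB are studied by Fan and Glynn (2021) and Simchi-Levi et al. (2023). In that setting, wider confidence intervals make the failure probability polynomially small at a logarithmic cost. We show that no such remedy exists here.

We borrow several ideas. The hard instance is built on the intransitivity of approximate lexicographic comparisons (Tversky, 1969). Random thresholds are familiar from replicable learning (Impagliazzo et al., 2022). Our second algorithm combines multiplicative weights (Arora et al., 2012) with a one-step comparison of loss and information, in the spirit of Russo and Van Roy (2016) and Foster et al. (2021).

## 2 Problem formulation

Arm $k\in[K]$ has a distribution $\nu(k)$. There is an objective $g_0$, to be minimized, and there are $m\ge2$ constraints $g_i\le\tau_i$. As in Kagrecha et al. (2020), $g_m$ is the most important. We list the attributes by decreasing importance as *levels* $1,\dots,d$, where $d=m+1$:
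$$\theta_i(k)=\big(g_{d-i}(\nu(k))-\tau_{d-i}\big)_+\quad(i<d),\qquad \theta_d(k)=g_0(\nu(k)).$$
We assume $\theta(k)\in[0,1]^d$ and $3\le K\le T$. Policies may be randomized and may know $T$ and $\delta$. The arm played in round $t$ is $k_t$. We write $C$ for constants that depend only on $m$.

Let $k^*$ minimize $\theta(k)$ in lexicographic order. It is the best arm once each constraint in turn has been relaxed as little as possible. Define
$$s^*=\min\big(\{i<d:\theta_i(k^*)>0\}\cup\{d\}\big).$$
The instance is feasible if $s^*=d$. Otherwise $s^*$ is the first level that has to be relaxed. The learner does not know $s^*$.

**Regret:** Fix a depth $r\in\{0,\dots,m\}$. If $\theta(k)$ first differs from $\theta(k^*)$ at a level $i\le s^*+r$, set $\Delta(k)=\theta_i(k)-\theta_i(k^*)$. Otherwise set $\Delta(k)=0$. The regret is the random variable
$$R_T=\sum_{t=1}^T\Delta(k_t).$$
For $r=0$, the arms with $\Delta(k)=0$ are exactly the optimal arms of Kagrecha et al. On feasible instances the depth plays no role.

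An arm is charged only at the first level where it falls short, just as Kagrecha et al. charge suboptimality only to feasible arms. Charging its excess at every level up to $s^*+r$ would force linear regret for $r\ge1$. To see this, take arms $(\eta,\frac12,1)$ and $(0,1,0)$. The second would be charged $\frac12$ when $\eta=0$, and the first at least $1$ for arbitrarily small $\eta>0$.

**Exponents:** For $r\ge1$ we write
$$\bar r=\min(r,m-1),\qquad \beta=1-2^{1-\bar r},\qquad \alpha=\frac1{3+\beta},\qquad \kappa=2^{-\bar r-5}.$$

**Concentration of the estimators:** We use the assumption of Kagrecha et al., with the constants normalized. Each attribute has an estimator whose error after $n$ samples is at least $x$ with probability at most $2e^{-nx^2/2}$. Subtracting the threshold, if any, and clipping to $[0,1]$ gives estimators $\hat\theta_{i,n}(k)$ of $\theta_i(k)$ with the same property.

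Draw the first $T$ samples of every arm in advance. For $\delta\in(0,1)$, put $L=2\log(4dKT/\delta)$. By a union bound, the event
$$G=\Big\{|\hat\theta_{i,n}(k)-\theta_i(k)|\le\sqrt{L/n}\ \text{ for all } i\le d,\ k\le K,\ n\le T\Big\}$$
has probability at least $1-\delta/2$.

The upper bounds need nothing more. The lower bounds use *Gaussian instances*, in which each arm is a $d$-dimensional Gaussian with identity covariance and the attributes are its coordinate means.

## 3 Regret minimization past a relaxed constraint

If arm $k$ has been pulled $n$ times, write $\hat\theta(k)$ for its current estimate and $\varepsilon(k)=\sqrt{L/n}$ for its width. The first level at which it is seen to violate a constraint is
$$\hat s(k)=\min\big(\{i<d:\hat\theta_i(k)>\varepsilon(k)\}\cup\{d\}\big).$$
Run with these estimates and widths, Multi-Con-LCB first pulls each arm once. It then plays, among the arms with the largest $\hat s$, one that minimizes $\hat\theta_{\hat s}-\varepsilon$. The usual optimism argument gives our baseline.

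**Proposition 1.** *At depth zero, Multi-Con-LCB satisfies $R_T\le K+4\sqrt{KTL}$ on $G$.*

At positive depth the learner must allow for ties at unknown values, which sampling cannot certify. We give two ways of doing so. Both take a tolerance $w\in(0,1]$ and stop when the horizon is reached.

The first avoids deciding ties. At each level it finds a threshold and learns on which side of it every arm lies, so that tied arms are never separated. To *measure an arm at precision $\varepsilon$* is to pull it until it has $\lceil L/\varepsilon^2\rceil$ samples, and to use the estimate from the first $\lceil L/\varepsilon^2\rceil$ of them.

**Algorithm 1: Random-Cut**

1. Measure every arm at precision $w$. Set $S_0=[K]$ and $D=24K$.
2. For $i=1,\dots,d$, let $v_i$ be the smallest level-$i$ estimate from step 1 among the arms of $S_{i-1}$. Repeat the following *trial* until one succeeds.
   - Draw $u$ uniformly from $[v_i+w,\,v_i+2w]$. Set $U=S_{i-1}$.
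   - For $\varepsilon=w,w/2,w/4,\dots$, make the following *pass*.
     - Measure the arms of $U$ at precision $\varepsilon$.
     - Remove from $U$ each arm whose level-$i$ estimate is more than $\varepsilon$ away from $u$. Label it *low* if that estimate is below $u$.
     - If $U$ is empty, the trial succeeds, and $S_i$ is its set of low arms.
     - If $|U|>D\varepsilon/w$, the trial fails.
3. Play an arm of $S_d$ in all remaining rounds.

**Theorem 1.** *At every depth, Random-Cut satisfies $R_T\le5wT+Z$ on $G$, where $Z\ge0$ and*
$$\mathbb E Z\le \frac{CKL^2}{w^2},\qquad (\mathbb EZ^p)^{1/p}\le \frac{C_pK^{2-1/p}L}{w^2}\quad(p>1).$$
*Here $C_p$ depends only on $m$ and $p$.*

Random-Cut is expensive when a threshold happens to fall near $k^*$. The second algorithm guards against all candidates for $k^*$ at once. Say that $y$ *threatens $x$ at level $i$* if
$$i\le\hat s(y)+\bar r,\qquad |\hat\theta_j(x)-\hat\theta_j(y)|\le\varepsilon(x)+\varepsilon(y)\ \text{ for all } j<i,\qquad \hat\theta_i(x)-\hat\theta_i(y)\ge w .$$
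When all widths are at most $w/20$, this can hold for at most one $i$. In that case put $\lambda(x,y)=\hat\theta_i(x)-\hat\theta_i(y)$. If there is no threat, put $\lambda(x,y)=0$.

**Algorithm 2: Threat-Weights**

1. Pull every arm $\lceil400L/w^2\rceil$ times, and give every arm weight $1$. Set
$$J_w=\min(K,w^{-\beta}),\qquad \gamma=12800\,d^5J_w/w^2.$$
2. Only if $r=m$: discard the arms with $\hat\theta_1>\min_k\hat\theta_1(k)+w/10$, and replace $\hat\theta_1$ by $0$ from now on.
3. In each remaining round:
   - Normalize the weights to a probability vector $q$, and set $\Lambda(x)=\sum_yq(y)\lambda(x,y)$.
   - Choose an arm $x$ that minimizes $\Lambda(x)-\gamma\,\varepsilon(x)^2$.
   - Multiply the weight of each $y$ by $1+\lambda(x,y)$. Then play $x$ and update its estimate.

**Theorem 2.** *At depth $r\ge1$, Threat-Weights satisfies, on $G$,*
$$R_T\le3wT+\frac{CKL^2}{w^2}\,\min(K,w^{-\beta}).$$

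The two theorems can be read together as follows.

- Apart from logarithms, both give regret $wT+KJ/w^2$ with probability $1-\delta$. Markov's inequality gives $J=1/\delta$ for Random-Cut, and Threat-Weights has $J=\min(K,w^{-\beta})$.
- In expectation, Random-Cut has $J=1$. Its mean regret is thus $\tilde O(K^{1/3}T^{2/3})$ at every depth, for suitable $w$ and $\delta=1/T$.
- At depth one we have $\beta=0$, so the same rate holds with high probability.

At larger depth the factor $J$ might look like a defect of the algorithms. The next section shows that it is unavoidable.

## 4 Information theoretic lower bounds

**Theorem 3.** *Let $r\ge1$ and $w\in(0,\frac12]$. Let $J$ be an integer with $1\le J\le\min(K/3,\,w^{-\beta})$, and let*
$$0<X\le\frac{KJ}{16\,w^2\log(8J)}.$$
*No policy satisfies both*
$$\mathbb E\min(R_T,X)\le\kappa wT\qquad\text{and}\qquad\mathbb P(R_T>X)\le\kappa/J\tag{1}$$
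*on all infeasible Gaussian instances.*

In particular, a policy whose expected regret never exceeds $\kappa wT$ has, on some instance,
$$\mathbb P\Big(R_T>\frac{KJ}{16\,w^2\log(8J)}\Big)>\frac\kappa J.\tag{2}$$
By Theorem 1, Random-Cut attains this trade-off up to logarithmic factors, for all admissible $J$ at once, whenever $w\ge(K/T)^{1/3}$. For $w$ of order $(K/T)^{1/3}$, the threshold in (2) is about $J$ times the bound on the mean.

The hard instance is a staircase of $J$ blocks. Each block is slightly worse than the one before at level 2, and better at the levels that follow. All arms lie on the boundary of the top constraint, so an undetectable perturbation can place $k^*$ in any block. The learner has four options.

- It can play the end of the staircase. This costs $w$ per round if $k^*$ is at the start.
- It can play a block's candidate arm unchecked. This costs a constant per round if one of about $K/J$ rivals is tied with the candidate at level 2.
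- It can check the rivals of one block. This takes about $KJ/w^2$ pulls, which are expensive only if $k^*$ is in that block. Choosing the block at random divides the mean cost by $J$, but leaves the tail (2).
- It can spread its pulls over arms that are each beaten by one step of the staircase. This works only if the steps are small.

The depth enters through the last option. The block index is written as a number with $\bar r-1$ digits, one per level. Using the bases $w^{-1/2},w^{-1/4},\dots$ keeps the steps large enough for $w^{-\beta}$ blocks.

## 5 Minimax rates

Let $V(K,T,\delta)$ be the infimum of those $X$ for which some policy has $\mathbb P(R_T>X)\le\delta$ on all Gaussian instances.

**Theorem 4.** *Let $1\le r\le m$ and $0<\delta\le\kappa$, and put*
$$\Phi=\min\Big\{(K/\delta)^{1/3}T^{2/3},\ (KT)^{2/3},\ K^\alpha T^{1-\alpha}\Big\}.$$
*Then*
$$\frac{\kappa\,\Phi}{64\log(8K)}\ \le\ V(K,T,\delta)\ \le\ CL^{2/3}\,\Phi .$$
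*The upper bound holds for every class of arms that satisfies the assumptions of Section 2.*

The third term of $\Phi$ is shown below. The first column is Proposition 1, which fits the same formula.

| $\bar r$ | $0$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| rate | $K^{1/2}T^{1/2}$ | $K^{1/3}T^{2/3}$ | $K^{2/7}T^{5/7}$ | $K^{4/15}T^{11/15}$ | $K^{1/4}T^{3/4}$ |

For example, if $\bar r=2$ and $\delta\le1/K$, then $\Phi=K^{2/7}T^{5/7}$ for $T\le K^8$, and $\Phi=(KT)^{2/3}$ for larger $T$.

The case $r=m$ also covers the lexicographic bandit with $d\ge3$ objectives and means in $[0,1]$, by taking all thresholds equal to zero. There $\alpha=1/(4-2^{3-d})$, so confidence is cheap with three objectives and polynomially expensive with four.

The heavy tail also gives each moment of the regret its own rate.

**Corollary 1.** *Let $\bar r\ge2$ and $T\ge K^8$, and fix $p>1$. Over Gaussian instances, up to logarithmic factors and constants depending on $m$ and $p$,*
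$$\inf_\pi\sup_\nu\,(\mathbb ER_T^p)^{1/p}\ \asymp\ K^{(2-1/p)/3}\,T^{2/3}.$$

For instance, the best root mean square regret is of order $K^{1/2}T^{2/3}$.

## 6 Concluding remarks

Depth zero, the rule of Kagrecha et al., is the only depth at which square-root regret is possible. Depth one is the last at which confidence is cheap. Each further attribute raises the exponent of the horizon when arms are numerous, until the depth reaches $m-1$.

Our bounds match up to logarithmic factors and constants depending on $m$, which we have not optimized. The trade-off between mean and tail is determined for $J\le w^{-\beta}$, and we do not know its form beyond that range. The hard instances contain exact ties. This is inherent in the question, since without a tie at level $s^*$ the gaps do not depend on the depth.

## Appendix A: Upper bounds

Section A.1 proves Proposition 1, and Section A.2 proves Theorem 1. Sections A.3 and A.4 together prove Theorem 2. On $G$, an arm with $\theta_i=0$ has $\hat\theta_i\le\varepsilon$. Hence $\hat s(k^*)\ge s^*$ in every round.

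### A.1 Depth zero: bounding the regret of Multi-Con-LCB

Work on $G$. Suppose the chosen arm $x$ first differs from $k^*$ at a level $i\le s^*$. Then $i\le\hat s(k^*)\le\hat s(x)$.

If $i<\hat s(x)$, then $\theta_i(x)\le2\varepsilon(x)$. Otherwise $i=\hat s(k^*)=\hat s(x)$, and the choice of $x$ gives $\theta_i(x)-2\varepsilon(x)\le\theta_i(k^*)$. In both cases $\Delta(x)\le2\varepsilon(x)$. If arm $k$ is pulled $N_k$ times in all, then
$$R_T\le K+4\sqrt L\sum_k\sqrt{N_k}\le K+4\sqrt{KTL}.\qquad\blacksquare$$

### A.2 Random-Cut: bounding the number of costly pulls

Call a pull *costly* if the arm has $\Delta>5w$. Let $Z$ be the number of costly pulls on $G$, and $0$ off $G$. Then $R_T\le5wT+Z$ on $G$. Condition on samples for which $G$ holds, so that only the thresholds are random. A measurement at precision $\varepsilon\le1$ takes at most $2L/\varepsilon^2$ pulls.

*Which pulls are costly.* On $G$ all labels are correct. So $S_i=\{k\in S_{i-1}:\theta_i(k)<u_i\}$, where $u_i$ is the successful threshold. The arm attaining $v_i$ has $\theta_i\le v_i+w\le u_i$, so it is labelled low and $S_i$ is nonempty. After the pass at precision $\varepsilon$,
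$$|\theta_i(k)-u|\le2\varepsilon\qquad\text{for all }k\in U.\tag{3}$$

The first pass of a trial needs no new pulls. Hence an arm $k$ pulled in stage $i$ lies in $S_{i-1}$ and has $\theta_j(k)\le v_j+4w$ for all $j\le i$.

Suppose that $k$ first differs from $k^*$ at a level $j\le i$. Membership of $S_{j-1}$ depends only on the first $j-1$ true coordinates, so $k^*\in S_{j-1}$. Thus $\theta_j(k^*)\ge v_j-w$, and $\Delta(k)\le5w$. It follows that a costly pull in stage $i$ has $\theta_i(k)=\theta_i(k^*)$. The same argument shows that no pull in step 3 is costly.

*A trial fails with probability at most $1/2$.* We use the Hardy–Littlewood inequality (Rudin, 1987, Theorem 7.4). It states that, for a finite measure $\mu$ on $\mathbb R$ and $h>0$, the set
$$\Big\{u:\ \sup_{\rho>0}\frac{\mu([u-\rho,u+\rho])}{2\rho}>h\Big\}$$
has Lebesgue measure at most $3\mu(\mathbb R)/h$.

Let $\mu$ put a unit mass at $\theta_i(k)$ for each $k$. By (3), failure puts $u$ in this set with $h=D/(4w)=6K/w$. The set then has measure at most $w/2$, while $u$ is uniform on an interval of length $w$. So the $n$-th trial of a stage takes place with probability at most $2^{1-n}$.

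*The cost of a trial.* The pass at precision $\varepsilon/2$ takes place only if $1\le|U|\le D\varepsilon/w$ after the previous pass. It therefore requires $\varepsilon\ge w/D$, and it uses at most $8DL/(w\varepsilon)$ pulls. By (3), it contains a costly pull only if $\varepsilon\ge|u-\theta_i(k^*)|/2$. Summing the geometric series, the trial makes at most $16DL\,\xi/w^2$ costly pulls, where
$$\xi=\min\Big(D,\ \frac{2w}{|u-\theta_i(k^*)|}\Big).$$
Given the past, $\mathbb P(\xi>z)\le4/z$. Hence
$$\mathbb E\xi\le4+4\log D,\qquad \mathbb E\xi^p\le\frac{4p}{p-1}D^{p-1}\quad(p>1).$$

Step 1 uses at most $2KL/w^2$ pulls. Let $\sigma_p$ be the $p$-th root of the bound just given on $\mathbb E\xi^p$, for $p\ge1$. By Minkowski's inequality,
$$(\mathbb EZ^p)^{1/p}\le\frac{2KL}{w^2}+\frac{16DL}{w^2}\,d\,\sigma_p\sum_{n\ge1}2^{(1-n)/p}.$$
Since $D=24K$ and $\log K\le L$, Theorem 1 follows. $\blacksquare$

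### A.3 Threat-Weights: some arm is safe or informative

The next lemma is deterministic.

**Lemma 1.** *Take any estimates $\hat\theta(k)\in[0,1]^d$ and widths $\varepsilon(k)\le w/20$ for at most $K$ arms, and any probability vector $q$ on them. Then some arm $x$ has $\Lambda(x)\le w+\gamma\,\varepsilon(x)^2$.*

*Proof.* Suppose that no arm does. We construct an infinite walk on the arms and show that it never repeats an arm.

Let $s=\max_k\hat s(k)$. Let $x_0$ minimize $\hat\theta_s$ among the arms with $\hat s=s$. Given $x_t$, choose a level $i_t$ whose threats contribute at least $\Lambda(x_t)/d$ to $\Lambda(x_t)$. Let $Y_t$ be the set of arms that threaten $x_t$ at that level, and let $x_{t+1}$ minimize $\hat\theta_{i_t}$ over $Y_t$. Put
$$\mu_t=q(Y_t),\qquad \ell_t=\lambda(x_t,x_{t+1})\in[w,1].$$
Since $\ell_t$ is the largest threat from $Y_t$,
$$d\,\mu_t\ell_t\ \ge\ \Lambda(x_t)\ >\ w+\gamma\,\varepsilon(x_t)^2.\tag{4}$$

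We prove by induction on $n$ that
$$x_0,\dots,x_n\text{ are distinct}\qquad\text{and}\qquad\sum_{t<n}\varepsilon(x_t)\le w/20.\tag{5}$$
For $n=K$ this is a contradiction. The case $n=0$ is trivial, so assume (5) for $n-1$. From here on, consider only the steps $0,\dots,n-1$.

We have $\sum_{t\le n}\varepsilon(x_t)\le3w/20$. Step $t$ lowers coordinate $i_t$ by $\ell_t$, and moves each earlier coordinate by at most $\varepsilon(x_t)+\varepsilon(x_{t+1})$. Therefore, if all steps $u\in[t,t')$ have level $i_u\ge j$, then
$$\Big|\hat\theta_j(x_{t'})-\hat\theta_j(x_t)+\sum_{u\in[t,t'):\,i_u=j}\ell_u\Big|\le0.3\,w.\tag{6}$$

*(a) The arms are distinct.* For $t<t'\le n$, apply (6) with $j$ the smallest level used in $[t,t')$. Coordinate $j$ falls by at least $0.7w$, so $x_t\ne x_{t'}$.

*(b) The walk splits into two segments, each using at most $\bar r$ levels.* Suppose that $t$ is the first step with a level $j<s$. Then (6) gives
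$$\hat\theta_j(x_t)\le\hat\theta_j(x_0)+0.3w\le\varepsilon(x_0)+0.3w<w,$$
which contradicts $\ell_t\ge w$. So all levels are at least $s$. They are at most $s+\bar r$, by the definition of a threat.

Before the first step of level $s$, if there is one, the levels lie in $[s+1,s+\bar r]$. For that step and every later step $t$, (6) gives $\hat\theta_s(x_{t+1})<\hat\theta_s(x_0)$. The choice of $x_0$ then forces $\hat s(x_{t+1})\le s-1$, so $i_t\in[s,s+\bar r-1]$.

*(c) The masses satisfy $\sum_t\mu_t\le d$.* It suffices to show that $y\in Y_t\cap Y_{t'}$ with $t<t'$ implies $i_{t'}>i_t$, since each arm then lies in at most $d$ of the sets. Let $h\le i_t$ be the smallest level used in $[t,t')$.

For $j<h$, (6) and $y\in Y_t$ give $|\hat\theta_j(x_{t'})-\hat\theta_j(y)|\le0.4w$. Hence $i_{t'}\ge h$.

If $h<i_t$, then
$$\hat\theta_h(x_{t'})\le\hat\theta_h(x_t)-0.7w\le\hat\theta_h(y)-0.6w .$$
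This rules out a threat from $y$ to $x_{t'}$ at level $h$ or at any later level. So $h=i_t$.

Finally, (6) on $[t+1,t')$ and the choice of $x_{t+1}$ give
$$\hat\theta_h(x_{t'})\le\hat\theta_h(x_{t+1})+0.3w\le\hat\theta_h(y)+0.3w .$$
So $i_{t'}\ne h$, and $i_{t'}>i_t$.

*(d) The step sizes satisfy $\sum_t\ell_t\le32d^3J_w$.* By (4) and (c),
$$\sum_t1/\ell_t\le H:=d^2/w .$$
In particular $n\le H$. Fix a segment from (b), and number its $\bar r$ possible levels in increasing order. Let $n_j$ count its steps at the $j$-th level. Put $P_0=1$ and $P_j=1+n_1+\dots+n_j$.

The steps at the first $j-1$ levels cut the segment into $P_{j-1}$ stretches. By (6), the steps of the $j$-th level in one stretch have total size at most $1+0.3w\le2$. Their total size over the segment is thus at most $2P_{j-1}$, and Cauchy–Schwarz gives $n_j^2\le2P_{j-1}H$. Since $P_{j-1}\le2H$,
$$P_j\le P_{j-1}+\sqrt{2HP_{j-1}}\le\sqrt{8HP_{j-1}},\qquad\text{and so}\qquad P_j\le(8H)^{1-2^{-j}}.$$
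Hence $P_{\bar r-1}\le(8H)^\beta\le8d^2w^{-\beta}$. By (a), also $P_{\bar r-1}\le n+1\le K$. The segment therefore has total size at most $2\bar rP_{\bar r-1}\le16d^3J_w$. Adding the two segments proves (d).

*(e) The widths are small.* By (4), Cauchy–Schwarz, (c) and (d),
$$\sum_{t<n}\varepsilon(x_t)\le\sqrt{\frac d\gamma}\,\sum_{t<n}\sqrt{\mu_t\ell_t}\le\sqrt{\frac{32d^5J_w}{\gamma}}=\frac w{20}.$$
Together with (a), this proves (5). $\blacksquare$

### A.4 Threat-Weights: bounding the regret

Work on $G$. After step 1, all widths are at most $w/20$. We claim that, in every round of step 3, each available arm $x$ satisfies
$$\Delta(x)\le\lambda(x,k^*)+1.1\,w.\tag{7}$$

First let $r<m$, and let $x$ first differ from $k^*$ at a level $i\le s^*+r$. Since $\hat s(k^*)\ge s^*$ and the earlier coordinates are tied, the first two conditions for a threat at level $i$ hold. So $\hat\theta_i(x)-\hat\theta_i(k^*)$ either equals $\lambda(x,k^*)$ or is less than $w$. It is within $0.1w$ of $\Delta(x)$, which gives (7).

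Now let $r=m$. Then $k^*$ survives step 2, and every survivor has $\theta_1(x)\le\theta_1(k^*)+w/5$. This settles the case $i=1$. Once $\hat\theta_1$ is set to zero, $\hat s(k^*)+\bar r\ge2+(m-1)=d$. So the previous argument applies to every $i\ge2$.

Index the quantities of step 3 by the round $t$. In that round, the total weight is multiplied by $1+\Lambda_t(k_t)$. It starts at no more than $K$ and is always at least the weight of $k^*$. By Lemma 1,
$$\sum_t\log\big(1+\lambda_t(k_t,k^*)\big)\le\log K+\sum_t\Lambda_t(k_t)\le\log K+wT+\gamma\sum_t\varepsilon_t(k_t)^2 .$$
The last sum is at most $KL(1+\log T)\le KL^2$. Also $\lambda\le1.5\log(1+\lambda)$ on $[0,1]$. With (7), this gives
$$R_T\le K\lceil400L/w^2\rceil+1.1\,wT+1.5\big(\log K+wT+\gamma KL^2\big),$$
which proves Theorem 2. $\blacksquare$

## Appendix B: Lower bounds

Here we prove Theorem 3. Suppose that some policy satisfies (1) on all infeasible Gaussian instances. We specify an arm by its vector $\theta$, taking each constrained mean to be its threshold plus the corresponding entry. Note that $J\le w^{-\beta}\le1/w$.

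### B.1 The staircase instance

For $1\le i\le\bar r-1$, let $B_i=\lceil w^{-2^{-i}}\rceil$. The grid
$$\prod_{i=1}^{\bar r-1}\Big\{0,\frac1{B_i},\dots,\frac{B_i-1}{B_i}\Big\}$$
has at least $w^{-\beta}\ge J$ points. Let $z_1,\dots,z_J$ be its first $J$ points in decreasing lexicographic order. If $\bar r=1$, then $J=1$ and $z_1$ is the empty word.

For $j<J$, let $h_j$ be the first nonzero coordinate of $z_j-z_{j+1}$. If this is coordinate $i$, then $h_j=1/B_i$, and this happens for at most $B_1\cdots B_i$ indices $j$. Since $B_i\le2w^{-2^{-i}}$,
$$\sum_{j<J}\frac1{h_j}\le\sum_{i=1}^{\bar r-1}B_1\cdots B_{i-1}B_i^2\le\sum_{i=1}^{\bar r-1}\frac{2^{i+1}}w\le\frac{2^{\bar r+1}}w.\tag{8}$$

Put $\epsilon=w/J$ and $M=\lfloor K/J\rfloor-2$. Since $K/J\ge3$, we have $M\ge1$ and $M\ge K/(4J)$. Hence
$$X\le\frac M{4\epsilon^2\log(8J)}.\tag{9}$$

For $j\in[J]$, block $j$ of the instance $\nu$ consists of the following arms.

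| arm | level $1$ | level $2$ | levels $3,\dots,\bar r+1$ | level $\bar r+2$ |
|---|---|---|---|---|
| $a_j$ | $0$ | $\frac12+(j-1)\epsilon$ | $z_j$ | $1$ |
| $b_j$ | $0$ | $\frac12+j\epsilon$ | $z_j$ | $0$ |
| $c_{j,1},\dots,c_{j,M}$ | $0$ | $\frac12+j\epsilon$ | $z_j$ | $\frac12$ |

Any further levels are zero. Any leftover arms are copies of $b_J$, and their pulls are counted as pulls of $b_J$.

The instance $\nu_{j,l}$ is obtained from $\nu$ by lowering level 2 of $c_{j,l}$ by $\epsilon$. Write $\mathbb P$ and $\mathbb P_{j,l}$ for the laws of the history under $\nu$ and $\nu_{j,l}$. All these instances are infeasible, because every arm violates the constraint at level 2.

### B.2 Any arm can be made optimal

In any of these instances, let $\Delta(x,y)$ be the first nonzero coordinate of $\theta(x)-\theta(y)$ if there is one and it is positive. Otherwise let $\Delta(x,y)=0$. Put $R(y)=\sum_t\Delta(k_t,y)$.

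**Lemma 2.** *In $\nu$ and in each $\nu_{j,l}$, the bounds (1) hold with $R(y)$ in place of $R_T$, for every arm $y$.*

*Proof.* Raise level 1 to $\eta\in(0,1)$ for every arm that is lexicographically smaller than $y$. In the new instance $y$ is optimal and $s^*=2$, so all levels up to $\bar r+2$ are charged. For every sequence of pulls, the regret in the new instance is therefore at least the original $R(y)$. Thus $R(y)$ satisfies (1) under the new law.

The Kullback–Leibler divergence between the old and new laws of the history is at most $T\eta^2/2$. So their total variation distance tends to zero with $\eta$. Both bounds in (1) concern expectations of bounded functions, and they pass to the limit. $\blacksquare$

### B.3 Accounting for the pulls

Let $N^a_j$ and $N^b_j$ count the pulls of $a_j$ and $b_j$. Let $N_{j,l}$ count the pulls of $c_{j,l}$, and put $N^c_j=\sum_lN_{j,l}$. We show that these cannot add up to $T$.

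*The arms $b_j$ and $c_{j,l}$.* In $\nu$,
$$R(a_1)\ge wN^b_J,\qquad R(a_{j+1})\ge h_jN^b_j\quad(j<J),\qquad R(b_j)\ge\tfrac12N^c_j .$$
Let $E$ be the event that $R(a_j)\le X$ and $R(b_j)\le X$ for all $j$. By Lemma 2, $\mathbb P(E)\ge1-2\kappa$, and each of these $2J$ regrets satisfies $\mathbb E[R(y)\mathbf 1_E]\le\kappa wT$. Using (8) and $J\le1/w$,
$$\sum_j\mathbb E\big[(N^b_j+N^c_j)\mathbf 1_E\big]\le\kappa wT\Big(\frac1w+\frac{2^{\bar r+1}}w+2J\Big)\le(2^{\bar r+1}+3)\,\kappa T.\tag{10}$$
Moreover, $N_j^c\le2X$ on $E$.

*Change of measure.* Let $W_{j,l}$ be the sum of the level-2 observations from $c_{j,l}$, each centred at its mean under $\nu$. Put $W_j=\sum_lW_{j,l}$. Then
$$\frac{d\mathbb P_{j,l}}{d\mathbb P}=\exp\big(-\epsilon W_{j,l}-\tfrac12\epsilon^2N_{j,l}\big).$$

For each $\zeta>0$, the variable $\exp(\zeta W_j-\zeta^2N^c_j/2)$ is the terminal value of a mean-one martingale under $\mathbb P$. Markov's inequality with $\zeta=M/(2\epsilon X)$, followed by (9), gives
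$$\mathbb P\big(W_j>M/\epsilon,\ N^c_j\le2X\big)\le\exp\Big(-\frac{M^2}{4\epsilon^2X}\Big)\le\frac1{8J}.$$
So the event $F=E\cap\{W_j\le M/\epsilon\text{ for all }j\}$ has $\mathbb P(F)\ge\frac78-2\kappa$. On $F$, Jensen's inequality and (9) give
$$\frac1M\sum_l\frac{d\mathbb P_{j,l}}{d\mathbb P}\ge\exp\Big(-\frac{\epsilon W_j}M-\frac{\epsilon^2N^c_j}{2M}\Big)\ge e^{-2}.\tag{11}$$

*The arms $a_j$.* In $\nu_{j,l}$, the arms $a_j$ and $c_{j,l}$ agree on levels $1,\dots,\bar r+1$. So $R(c_{j,l})\ge N^a_j/2$ there. Splitting according to whether $R(c_{j,l})\le X$, Lemma 2 gives
$$\mathbb E_{j,l}N^a_j\le2\kappa wT+\kappa T/J\le3\kappa T/J .$$
By (11),
$$\sum_j\mathbb E[N^a_j\mathbf 1_F]\le e^2\sum_j\frac1M\sum_l\mathbb E_{j,l}N^a_j\le3e^2\kappa T\le23\,\kappa T.\tag{12}$$

*Conclusion.* The pulls add up to $T$, and $F\subseteq E$. Adding (10) and (12) and dividing by $T$ gives
$$\tfrac78-2\kappa\le\mathbb P(F)\le(2^{\bar r+1}+26)\,\kappa .$$
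But $\kappa=2^{-\bar r-5}$ and $\bar r\ge1$, so $(2^{\bar r+1}+28)\kappa\le\frac12$. This contradiction proves Theorem 3. $\blacksquare$

## Appendix C: Minimax rates

### C.1 Proof of Theorem 4

*Upper bound.* For the first term of $\Phi$, run Random-Cut with $w=(KL^2/(\delta T))^{1/3}$. By Markov's inequality, with probability at least $1-\delta$ the event $G$ holds and $Z\le2\mathbb EZ/\delta$.

For the second and third terms, run Threat-Weights with $w=(K^2L^2/T)^{1/3}$ and $w=(KL^2/T)^\alpha$ respectively.

In each case, $R_T\le CwT$ with probability at least $1-\delta$. If $w>1$, this bound holds for any policy. Since $\alpha\le1/3$, the quantity $wT$ is at most $L^{2/3}$ times the corresponding term of $\Phi$.

*Lower bound.* Put $w=\Phi/(2T)$, which is at most $\frac12$ because $K\le T$. The three terms of $\Phi$ give
$$Tw^3\le K\min(1/\delta,\ K,\ w^{-\beta}).$$
Let $J=\lfloor\min(\kappa/\delta,\ K/3,\ w^{-\beta})\rfloor$. Then $J\ge1$, and
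$$J\ge\frac\kappa2\min(1/\delta,\ K,\ w^{-\beta}),\qquad\text{so}\qquad \frac{KJ}{w^2}\ge\frac{\kappa wT}2 .$$
Thus $X=\kappa wT/(32\log(8K))$ is admissible in Theorem 3. The first bound in (1) holds for every policy, because $X\le\kappa wT$. So every policy has an instance with $\mathbb P(R_T>X)>\kappa/J\ge\delta$. $\blacksquare$

### C.2 Proof of Corollary 1

Put $w=(K^{2-1/p}/T)^{1/3}$. Then $wT=K^{2-1/p}/w^2$ is the claimed rate, and $w\le K^{-2}$.

For the upper bound, apply Theorem 1 with $\delta=T^{-p}$. The complement of $G$ contributes at most $1$ to $(\mathbb ER_T^p)^{1/p}$.

For the lower bound, $\beta\ge\frac12$ gives $w^{-\beta}\ge K$, so $J=\lfloor K/3\rfloor$ is admissible in Theorem 3. If the mean regret exceeds $\kappa wT$ on some instance, we are done. Otherwise (2) gives an instance with
$$(\mathbb ER_T^p)^{1/p}\ge\frac{KJ}{16w^2\log(8J)}\Big(\frac\kappa J\Big)^{1/p}\ge\frac{\kappa\,wT}{96\log(8K)},$$
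where we used $J\ge K/6$. $\blacksquare$
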